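\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{On Weyl's Inequality for Random Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a normal $d\times d$ matrix $M$, small centered random perturbations $\xi_1,\ldots,\xi_n$ of matrix variance at most $v$, and the product
\[
Z_n(z)=(M+z\xi_n)\cdots(M+z\xi_1).
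\]
Concentration in operator norm says little about the smaller singular values of such a product, and it breaks down once the accumulated variance $nv$ is large. We prove a bound for each individual singular value which holds for products of any length and needs no spectral gap. If $s_k(M)=1$, then $|\log s_k(Z_n(z))|$ is at most a Bernstein term plus $O(Knv\log d)$, for all noise strengths $z$ outside a set of size $e^{-K}$. Consequently, for typical $z$, the $k$th Lyapunov exponent moves by $O(v\log d)$. We show that the factor $\log d$ is optimal and that the exceptional set cannot be removed. The proof controls the scattering matrix of a short product by a matrix martingale, and joins the short products by applying Cartan's estimate to a determinant which involves only the eigenvalues of $M$ close to the $k$th one in modulus.
\end{abstract}

\section{Setup}
Let $X_1,\ldots,X_n\in\C^{d\times d}$ be i.i.d.\ with mean $\mu$ and operator norm $\|X_i\|\leq L$. If they are Hermitian, matrix concentration for sums \cite{Tro15} and Weyl's inequality locate the entire spectrum of their average: with probability $1-\delta$,
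\[
\max_k\Big|\lambda_k\Big(\frac1n\sum_{i=1}^nX_i\Big)-\lambda_k(\mu)\Big|\leq CL\sqrt{\frac{\log(2d/\delta)}{n}}.
\]
Throughout, $c,C>0$ are absolute constants which may change from line to line, and $s_1\geq s_2\geq\cdots$ are singular values. We look for the corresponding statement about the product
\[
f(X_1,\ldots,X_n)=\prod_{i=1}^n\Big(I+\frac{X_i}{n}\Big),
\]
which drives Oja's algorithm. Improving on Henriksen and Ward \cite{HW20}, Kathuria, Mukherjee and Srivastava proved the following.

\begin{theorem}[\cite{KMS20}]
If $\log(2d/\delta)\leq n$, then with probability at least $1-\delta$,
\[
\|f-\E f\|\leq CLe^L\sqrt{\frac{\log(2d/\delta)}{n}}.
\]
\end{theorem}

Their proof applies the matrix Freedman inequality to the Doob martingale of $f$, and they show that an exponential factor is unavoidable in a bound of this form. Huang, Niles-Weed, Tropp and Ward \cite{HNTW22} replace $e^L$ by $e^{\|\mu\|}$ when $L^2\log(2d/\delta)\lesssim n$, and bound $\|f\|$ from above for all $L$. However, the singular values of $e^\mu$ can be spread from $e^{-L}$ to $e^L$, so an additive bound locates the small ones only when $n$ is exponential in $L$. Passing to the $k$th exterior power multiplies the noise by $k$. Moreover, once $L^2\gg n$ the product need not be near its mean at all.

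In this paper we bound each $\log s_k$ directly. Let $M\in\C^{d\times d}$ be normal, with singular values $m_1\geq\cdots\geq m_d$. Let $\xi_1,\xi_2,\ldots$ be adapted to a filtration, write $\E_t$ for the conditional expectations, and assume that almost surely
\begin{equation}\label{eq:noise}
\E_{t-1}\xi_t=0,\qquad \|\xi_t\|\leq R,\qquad \|\E_{t-1}\xi_t\xi_t^*\|\leq v,\qquad \|\E_{t-1}\xi_t^*\xi_t\|\leq v,
\end{equation}
where $0<v\leq R^2$. For a noise strength $z\in\C$, put $Z_n(z)=(M+z\xi_n)\cdots(M+z\xi_1)$.

\begin{theorem}\label{thm:main}
Fix $n$, $k$ and $\delta\in(0,1)$. Let $\ell=\log(2d/\delta)$, assume $R\ell\leq c\,m_k$, and set $\Delta=(\sqrt{nv\ell}+R\ell)/m_k$. With probability at least $1-\delta$, for every $K\geq1$,
\begin{equation}\label{eq:main}
\big|\log s_k(Z_n(z))-n\log m_k\big|\leq C\,(\Delta+K\Delta^2)
\end{equation}
for all $|z|\leq1$ outside a union of discs whose radii sum to at most $e^{-K}$.
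\end{theorem}

There is no restriction on $n$, on the gaps or condition number of $M$, or on the support of the noise. The discs depend on the sample and on $k$. To cover all $k$ at once, replace $\delta$ by $\delta/d$ and $K$ by $K+\log d$.

For i.i.d.\ noise, the Lyapunov exponents $\gamma_k(z)=\lim_n\frac1n\log s_k(Z_n(z))\in[-\infty,\infty)$ exist almost surely and are deterministic, by the subadditive ergodic theorem. Letting $n\to\infty$ gives a Weyl inequality for them.

\begin{corollary}\label{cor:lyap}
If the $\xi_t$ are i.i.d.\ and $R\log(4d)\leq c\,m_k$, then
\[
\int_0^1|\gamma_k(z)-\log m_k|\,dz\leq \frac{Cv\log(4d)}{m_k^2}.
\]
If moreover $e^{\mathrm i\theta}\xi_1$ has the law of $\xi_1$ for all real $\theta$, the same bound holds for $|\gamma_k(1)-\log m_k|$.
\end{corollary}

In Section~\ref{sec:lower} we show that the factor $\log d$ is necessary here. This may be unexpected, since a second moment computation bounds the top exponent by $\log m_1+v/(2m_1^2)$ in every dimension. We also show that a single value of $z$ can violate the bound by an infinite amount.

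To return to $f$, suppose $\mu$ is normal and take $M=I+\mu/n$ and $\xi_i=(X_i-\mu)/n$. Let $f_z$ be the product formed from the matrices $\mu+z(X_i-\mu)$. Since $|\log(1+x)-x|\leq|x|^2$ for complex $|x|\leq1/2$,
\begin{equation}\label{eq:bias}
|n\log m_k-\log s_k(e^\mu)|\leq L^2/n\qquad\text{when }L\leq n/2.
\end{equation}
So if $(1+L)\ell\leq cn$, then \eqref{eq:main} becomes
\[
|\log s_k(f_z)-\log s_k(e^\mu)|\leq C\Big(L\sqrt{\frac{\ell}{n}}+K\,\frac{L^2\ell}{n}\Big).
\]
This is the bound for sums plus a quadratic correction, with no exponential factor. At the price of a larger power, we can also treat $f=f_1$ itself for every distribution.

\begin{theorem}\label{thm:every}
Let $\mu$ be normal and $L\leq n/2$. Set $\ell=\log\big(2d(1+L^2/n)/\delta\big)$ and $\Delta=L\sqrt{\ell/n}$. With probability at least $1-\delta$,
\[
\max_k|\log s_k(f)-\log s_k(e^\mu)|\leq C(\Delta+\Delta^4).
\]
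\end{theorem}

We do not know whether $\Delta^4$ can be replaced by $\Delta^2$ in Theorem~\ref{thm:every}.

\begin{remark}[Related Work]
The weak disorder expansion of Derrida, Mecheri and Pichard \cite{DMP87} describes all exponents as $z\to0$ when the $m_i$ are distinct, and is not uniform in the gaps. Normality cannot simply be dropped: for a Jordan block the displacement can be of order $v^{1/3}$ \cite{DG84}. The closest work on noise exceeding the gaps is by De Moor, Dorsch and Schulz-Baldes \cite{DDS22}. They bound the sum of the top $k$ exponents, assuming that the noise couples the eigenspaces and that $k$ is at most a small power of the inverse noise strength.

Using complex analysis in a parameter to bound growth from below goes back to Herman \cite{Her83}, and Cartan's estimate is a standard tool for Schr\"odinger cocycles \cite{GS01}. Recently Buzaglo, Garber, Hazan and Shamir \cite{BGHS26} used a complex step size to bound the product of the top $k$ singular values in Oja's algorithm with adversarial data. For updates bounded in operator norm, their loss grows linearly in $k$. Our Section~\ref{sec:short} is a variant of the Riccati analysis of Oja's algorithm \cite{HNW21,XL26}. The main new step is Lemma~\ref{lem:det}, which isolates one singular value of a long product with no loss in $k$.
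\end{remark}

\section{Short Products via a Matrix Martingale}\label{sec:short}
Let $P$ be the projection onto the first $j$ coordinates, $0\leq j\leq d$, and let $Q=I-P$. Write $B_{11},B_{12},B_{21},B_{22}$ for the corresponding blocks of a matrix $B$. When $B_{11}$ is invertible, the \emph{scattering matrix} of $B$ is $S(B)=(P+QB)(PB+Q)^{-1}$. It is characterized by
\begin{equation}\label{eq:scat}
y=Bx\quad\Longleftrightarrow\quad Px+Qy=S(B)(Py+Qx).
\end{equation}
Its diagonal blocks are $B_{11}^{-1}$ and the Schur complement $B_{22}-B_{21}B_{11}^{-1}B_{12}$. Subtracting the Schur complement from the lower right block of $B$ leaves a matrix of rank $j$. Hence, whenever the indices are in range,
\begin{equation}\label{eq:sv}
s_{j+1-r}(B)\geq s_{j+1-r}(B_{11})\geq\frac1{s_r(S(B))},\qquad s_{j+r}(B)\leq s_r(S(B)).
\end{equation}

In this section $D$ is a diagonal matrix whose first $j$ entries have modulus at least $1$ and whose other entries have modulus at most $1$. The noise satisfies \eqref{eq:noise}, and
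\[
B(z)=(D+z\xi_b)\cdots(D+z\xi_1).
\]
The matrices $A_1=D_{11}^{-1}\oplus I$ and $A_2=I\oplus D_{22}$ are contractions, and $S(B(0))=A_2^bA_1^b$.

\begin{lemma}\label{lem:short}
There is an absolute constant $C_0\geq2$ such that the following holds. If $\ell\geq\log(2d)$ and $\eps=C_0(\sqrt{bv\ell}+R\ell)\leq1$, then with probability at least $1-e^{-\ell}$, for all $|z|\leq6$ the matrix $S(B(z))$ is defined and
\[
\|S(B(z))-S(B(0))\|\leq\eps.
\]
\end{lemma}

\begin{proof}
Put $\eps_0=\eps/C_0$. Taking $C_0$ large, we may assume that $\eps_0$, $R$ and $bv$ are small. The other constants in this proof do not depend on $C_0$.

\emph{The recursion.} Let $S_t$ be the scattering matrix of the first $t$ factors, so $S_0=I$. Abbreviate
\[
S=S_{t-1},\qquad \xi=\xi_t,\qquad W=P+QS,\qquad V=Q-A_2SA_1P.
\]
If $y$ is the image of $x$ after $t-1$ steps and $u=Py+Qx$, then $y=Wu$. So the next image $y'=(D+z\xi)y$ satisfies
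\[
Py'+Qx=A_1^{-1}(I+zA_1P\xi W)u,\qquad Px+Qy'=(A_2S+zQ\xi W)u.
\]
If $\|S\|\leq2$ and $|z|\leq6$, then $\|V\|,\|W\|\leq3$ and the first matrix is invertible. Thus $S_t$ is defined, and $E_t=S_t-A_2^tA_1^t$ satisfies
\begin{equation}\label{eq:rec}
E_t=A_2E_{t-1}A_1+\Gamma_t,\qquad
\Gamma_t=\sum_{i\geq1}(-1)^{i-1}z^i\,V\xi\,(WA_1P\xi)^{i-1}\,WA_1.
\end{equation}
We stop the process at the first $t$ for which $\max_{|z|\leq6}\|E_t(z)\|>1$, and keep it constant afterwards. Each $E_t$ is then analytic near $\{|z|\leq6\}$. The one-step inequalities for $\Phi$ and $\Psi$ below are trivial after stopping.

\emph{A fixed $z$.} By \eqref{eq:rec} there are random matrices $\Theta_1,\Theta_2,\Theta_3$ of norm at most $C$ with
\[
\Gamma_t=V\xi\Theta_1=\Theta_2\xi WA_1=zV\xi WA_1+V\xi\Theta_3\xi WA_1.
\]
Since $V$ and $W$ are predictable, \eqref{eq:noise} and Cauchy--Schwarz give
\[
\|\Gamma_t\|\leq CR,\qquad \|\E_{t-1}\Gamma_t\Gamma_t^*\|+\|\E_{t-1}\Gamma_t^*\Gamma_t\|+\|\E_{t-1}\Gamma_t\|\leq Cv.
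\]
Let $\cH(E)=\left(\begin{smallmatrix}0&E\\E^*&0\end{smallmatrix}\right)$ and $\Phi(E)=\tr e^{\theta\cH(E)}=2\sum_i\cosh(\theta s_i(E))$, where $\theta=c\ell/\eps_0$. We choose $c$ so that $\theta\|\Gamma_t\|\leq1$, and we have $\theta\geq1$ because $\eps_0$ is small. The bound $e^x\leq1+x+x^2$ on $[-1,1]$ gives $\E_{t-1}e^{\theta\cH(\Gamma_t)}\preceq e^{C\theta^2v}I$. Contractions do not increase singular values, so the Golden--Thompson inequality yields
\[
\E_{t-1}\Phi(E_t)\leq e^{C\theta^2v}\,\Phi(A_2E_{t-1}A_1)\leq e^{C\theta^2v}\,\Phi(E_{t-1}).
\]
By the maximal inequality for nonnegative supermartingales, for a large constant $C_1$,
\begin{equation}\label{eq:point}
\Pr\Big[\max_{t\leq b}\|E_t(z)\|\geq C_1\eps_0\Big]\leq2d\exp(-C_1\theta\eps_0+C\theta^2vb)\leq e^{-4\ell}.
\end{equation}

\emph{The derivative.} A dot denotes $\partial/\partial z$. Differentiating the $i$th term of $\Gamma_t$ gives $i+2$ words $\Omega=G_0\xi G_1\cdots\xi G_i$, with coefficients of modulus at most $i6^i$. The matrices $G_0,\ldots,G_i$ are predictable. One of them, which we call marked, has Frobenius norm at most $g=3\sqrt d+\|\dot E_{t-1}\|_F$, and the others have operator norm at most $3$.

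For predictable $G$, both $\E_{t-1}\|G\xi\|_F^2$ and $\E_{t-1}\|\xi G\|_F^2$ are at most $v\|G\|_F^2$. Grouping the marked factor with a neighboring $\xi$, we get
\[
(\E_{t-1}\|\Omega\|_F^2)^{1/2}\leq3^iR^{i-1}\sqrt v\,g.
\]
If $i=1$, then $\E_{t-1}\Omega=0$. If $i\geq2$, consider $\tr(F^*\Omega)$ with $F$ predictable and $\|F\|_F=1$. Read cyclically, this word contains two disjoint groups: the marked factor with a neighboring $\xi$, and one of $F^*G_0\xi$ and $\xi G_iF^*$. Bound these groups in Frobenius norm and the remaining factors in operator norm. Cauchy--Schwarz then gives $\|\E_{t-1}\Omega\|_F\leq3^iR^{i-2}vg$.

Summing over the words, $\E_{t-1}\|\dot\Gamma_t\|_F^2\leq Cvg^2$ and $\|\E_{t-1}\dot\Gamma_t\|_F\leq Cvg$. Let $\Psi_t$ be the average of $\|\dot E_t\|_F^2$ over the circle $|z|=6$. Expanding the square in the derivative of \eqref{eq:rec} gives
\[
\E_{t-1}\Psi_t\leq(1+Cv)\Psi_{t-1}+Cvd.
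\]
So $(1+Cv)^{-t}\Psi_t+Cvd(b-t)$ is a nonnegative supermartingale. As $\Psi_0=0$ and $bv\leq1$, we have $\max_{t\leq b}\Psi_t\leq Cvbde^\ell$ with probability at least $1-e^{-\ell}/2$.

\emph{All $z$.} Apply \eqref{eq:point} at $\lceil de^\ell\rceil\leq e^{2\ell}$ equally spaced points of the circle. The total failure probability is at most $e^{-2\ell}\leq e^{-\ell}/2$. By Cauchy--Schwarz and the bound on $\Psi_t$, each $E_t$ varies by at most $C\sqrt{vb}$ between consecutive points. Hence $\|E_t\|\leq C\eps_0\leq\eps\leq1$ on the circle, and so on the disc by the maximum principle. In particular the process is never stopped.
\end{proof}

In a long product, some stretches will violate Lemma~\ref{lem:short}. For those we use a crude estimate.

\begin{lemma}\label{lem:crude}
Let $\Xi(z)=\det(I+B(z)^*B(z))^{1/2}/|\det B(0)_{11}|$. If $bv\leq1$, then $\E\max_{|z|\leq6}\Xi(z)^{2/d}\leq C$.
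\end{lemma}

\begin{proof}
The numerator of $\Xi$ is the volume spanned by the columns of the $2d\times d$ matrix $\binom{I}{B(z)}$. Each new factor multiplies this matrix on the left by
\[
I\oplus(D+z\xi_t)=(I\oplus A_1^{-1})\big(I\oplus(A_2+zA_1\xi_t)\big).
\]
All singular values of $I\oplus A_1^{-1}$ are at least $1$, so it multiplies volumes by at most $|\det D_{11}|$. Let $U$ be an orthonormal basis of the current column space. By the AM--GM inequality, the volume factor of the second matrix, raised to the power $2/d$, is at most $\frac1d\|(I\oplus(A_2+zA_1\xi_t))U\|_F^2$. This has conditional mean at most $1+|z|^2v$. Therefore $\E\,\Xi(z)^{2/d}\leq2(1+|z|^2v)^b$.

By Cauchy--Binet, $\Xi$ is the Euclidean norm of a vector of polynomials, so $\Xi^{2/d}$ is subharmonic. Its maximum on $|z|\leq6$ is thus at most three times its average on $|z|=12$.
\end{proof}

\section{Long Products via Cartan's Estimate}
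We will cut the product into $N$ short blocks. If $M$ had a gap at the right place, the scattering matrices of the blocks would be strict contractions and could be composed without loss. In general, fewer than $r$ eigenvalues stand in the way, where $r$ may be as large as $d$. Removing them changes a certain determinant by a factor $e^{O(rN)}$. On the other hand, $s_k$ cannot move past these eigenvalues without moving $r$ singular values, so its displacement enters that determinant to the power $r$. The two factors of $r$ cancel.

To make this precise, fix $P$ and $1\leq r\leq d$. Let $B_1(z),\ldots,B_N(z)$ be matrix polynomials, and write $S_i(z)=S(B_i(z))$. We assume:
\begin{itemize}
\item[(H1)] Each $B_i(0)$ is diagonal, $S_i(0)$ is defined, $\|S_i(0)\|\leq16$, and fewer than $r$ entries of $S_i(0)$ exceed $1/4$ in modulus.
\end{itemize}
Call $i$ \emph{good} if, for all $|z|\leq6$, $S_i(z)$ is defined and $\|S_i(z)-S_i(0)\|\leq1/4$. Call it \emph{bad} otherwise. Put
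\[
\beta_i=\max_{|z|\leq6}\frac{\det(I+B_i(z)B_i(z)^*)^{1/2}}{|\det B_i(0)_{11}|}\geq1.
\]
We also assume:
\begin{itemize}
\item[(H2)] $\sum_{i\text{ bad}}(d+\log\beta_i)\leq N$.
\end{itemize}

\begin{lemma}\label{lem:det}
Under \textup{(H1)} and \textup{(H2)}, there is a function $F$ analytic on $\{|z|\leq6\}$, with $F(0)=1$ and $|F|\leq e^{5rN}$, such that wherever $F(z)\neq0$ the matrix $S(B_N(z)\cdots B_1(z))$ is defined and
\[
s_r\big(S(B_N(z)\cdots B_1(z))\big)\leq34\,e^{5N}|F(z)|^{-1/r}.
\]
\end{lemma}

\begin{proof}
Consider the equations $x_i=B_ix_{i-1}$, $1\leq i\leq N$. Rearrange the coordinates of $x_0,\ldots,x_N$ into
\[
u=Px_N+Qx_0\qquad\text{and}\qquad o=(o_1,\ldots,o_N),\quad o_i=Px_{i-1}+Qx_i.
\]
The input of block $i$ is $u_i=Px_i+Qx_{i-1}=Po_{i+1}+Qo_{i-1}$, where $o_0=o_{N+1}=u$. Thus $(u_i)_i=\Pi o+\iota u$ for fixed contractions $\Pi$ and $\iota$. The map $\Pi$ shifts the $P$-components one way and the $Q$-components the other way. Consequently $\Sigma\Pi$ is nilpotent for every diagonal matrix $\Sigma$.

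Write the $i$th equation as
\[
o_i-S_i(z)u_i=0\quad(i\text{ good}),\qquad (Q-B_i(0)P)^{-1}(x_i-B_i(z)x_{i-1})=0\quad(i\text{ bad}).
\]
Let $\cL(z)$ be the $Nd\times Nd$ coefficient matrix of $o$ in this system. It is analytic. At $z=0$ both left sides equal $o_i-S_i(0)u_i$, so $\det\cL(0)=1$ by nilpotence.

Next we remove the obstructing eigenvalues. Obtain $S_i^\circ$ from $S_i(0)$ by replacing the entries of modulus above $1/4$ by zero. Let $\Sigma_i(z)=S_i^\circ+S_i(z)-S_i(0)$ for good $i$, and $\Sigma_i=0$ for bad $i$. Put
\[
\cL_0(z)=I-\Big(\bigoplus_i\Sigma_i(z)\Big)\Pi,\qquad F(z)=\frac{\det\cL(z)}{\det\cL_0(z)}.
\]
Since $\|\Sigma_i\|\leq1/2$, we have $\|\cL_0^{-1}\|\leq2$. So $F$ is analytic, and $F(0)=1$, again by nilpotence.

Now fix $z$ and rewrite each bad equation as $(I+B_iB_i^*)^{-1/2}(x_i-B_ix_{i-1})=0$, which has orthonormal rows. In every equation the coefficient of $o_i$ now has norm at most $1$, and that of $u_i$ has norm at most $17$. The system becomes $\widehat\cL o+\mathcal Ju=0$, with
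\[
\|\widehat\cL\|\leq18,\qquad\|\mathcal J\|\leq17,\qquad|\det\cL|\leq|\det\widehat\cL|\prod_{i\text{ bad}}\beta_i\leq e^N|\det\widehat\cL|.
\]
In $\widehat\cL-\cL_0$, each good block row has rank at most $r-1$ by (H1), and there are at most $N$ bad rows in total by (H2). Thus $G=\widehat\cL\cL_0^{-1}$ differs from $I$ by a matrix of rank at most $rN$. So at most $rN$ of its singular values exceed $1$, and none exceeds $36$. If $\omega$ is its $r$th smallest singular value, then
\[
|F(z)|\leq e^N|\det G|\leq e^N36^{rN}\min(1,\omega)^r\leq e^{5rN}\min(1,\omega)^r.
\]

If $F(z)\neq0$, then $\widehat\cL$ is invertible. Each $u$ then determines a unique solution, which means that the scattering matrix of $B_N\cdots B_1$ is defined. It sends $u$ to $Po_1+Qo_N$, where $o=-\cL_0^{-1}G^{-1}\mathcal Ju$. Its $r$th singular value is therefore at most $34/\omega$, and the last display finishes the proof.
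\end{proof}

It remains to bound $F$ from below. We use Cartan's estimate in the following form, which is \cite[Ch.~I, Theorem~11]{Lev80} with the constants rounded.

\begin{theorem}[Cartan]\label{thm:cartan}
Let $F$ be analytic on $\{|z|\leq6\}$, with $F(0)=1$ and $|F|\leq e^H$. For every $K\geq1$, we have $|F(z)|\geq e^{-6KH}$ for all $|z|\leq1$ outside a union of discs whose radii sum to at most $e^{-K}$.
\end{theorem}

Together with Lemma~\ref{lem:det}, this shows that under (H1) and (H2), outside such discs,
\begin{equation}\label{eq:key}
s_r\big(S(B_N(z)\cdots B_1(z))\big)\leq e^{40KN}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After a unitary change of basis and a rescaling, $M$ is diagonal, $|M_{ii}|=m_i$ and $m_k=1$. Let $J$ be a large absolute constant, fixed below, and set $b=\lfloor c_1/(Jv\ell)\rfloor$. We use Lemma~\ref{lem:short} with $(16R,256v,J\ell)$ in place of $(R,v,\ell)$. Choose $c_1$ small, independently of $J$, and then choose the constant $c$ of the theorem small in terms of $c_1$ and $J$. Then the lemma gives $\eps\leq1/64$ for all products of length at most $2b$. Also $b\geq1$, since $v\ell\leq R^2\ell\leq c^2/\ell$.

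If $n\leq2b$, apply the lemma to the whole product with $D=M$, once with $j=k$ and once with $j=k-1$. In both cases $\|S(Z_n(z))\|\leq1+C\Delta$. By \eqref{eq:sv} with $r=1$, we get $|\log s_k(Z_n(z))|\leq C\Delta$ for all $|z|\leq1$.

If $n>2b$, cut the product into $N=\lfloor n/b\rfloor\leq C\Delta^2$ blocks of lengths $b_i\in[b,2b]$. Put $q=4^{1/b}$, so that $4\leq q^{b_i}\leq16$. We apply \eqref{eq:key} twice, with the following choices:
\[
\begin{array}{l|cccc}
 & j & r & D & \text{factors of }B_i\\ \hline
\text{lower bound} & \#\{a:m_a\geq q^{-2}\} & j-k+1 & q^2M & q(M+z\xi_t)\\
\text{upper bound} & \#\{a:m_a>q^2\} & k-j & q^{-2}M & q^{-1}(M+z\xi_t)
\end{array}
\]

We first check (H1). In the first case, the entries of $S_i(0)$ have modulus $(qm_a)^{-b_i}$ for $a\leq j$ and $(qm_a)^{b_i}$ for $a>j$. These are at most $1/4$, except possibly for the $r-1$ indices $k<a\leq j$, where they are at most $16$. The second case is the same, with $m_a/q$ in place of $qm_a$ and exceptional indices $j<a<k$.

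Next we check (H2). In both cases $B_i=\alpha B$, where $\alpha\in[1/16,16]$ and $B$ is a product as in Section~\ref{sec:short}, with mean factor $D$ and noise $q^{\pm2}\xi_t$. By \eqref{eq:scat},
\[
S(\alpha B)=(P+\alpha Q)\,S(B)\,(\alpha^{-1}P+Q).
\]
So rescaling multiplies the error in Lemma~\ref{lem:short} by at most $16$, and each block is bad with probability at most $e^{-J\ell}$. Also $\beta_i\leq16^d\max_{|z|\leq6}\Xi$. Lemma~\ref{lem:crude} and the bound $\log^2x\leq x$ for $x\geq1$ give $\E(d+\log\beta_i)^2\leq Cd^2$, with $C$ independent of $J$. By Cauchy--Schwarz and Markov's inequality, (H2) fails with probability at most $Cde^{-J\ell/2}$. Since $e^{-\ell}=\delta/(2d)$, this is at most $\delta/2$ for large $J$.

Now \eqref{eq:key} and \eqref{eq:sv} give
\[
s_k(q^nZ_n(z))\geq e^{-40KN},\qquad s_k(q^{-n}Z_n(z))\leq e^{40KN},
\]
each outside discs of total radius $e^{-K}$. As $q^n\leq16^N$ and $N\leq C\Delta^2$, the theorem follows on replacing $K$ by $K+1$.
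\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lyap}]
Take $\delta=1/2$ and let $C$ be the constant in \eqref{eq:main}. Let $\mathcal E_K$ be the set of $z\in[0,1]$ with $|\gamma_k(z)-\log m_k|>CKv\log(4d)/m_k^2$. For each $z\in\mathcal E_K$, almost surely \eqref{eq:main} fails for all large $n$. By Fubini's theorem and bounded convergence, the measure of the set of $z\in\mathcal E_K$ where it fails tends to $|\mathcal E_K|$ almost surely. For each $n$ this measure is at most $2e^{-K}$ with probability at least $1/2$. Hence $|\mathcal E_K|\leq2e^{-K}$, and integrating over $K$ proves the first claim.

The same argument on the unit circle, with $K=1$, gives an exceptional set of length at most $\pi/e<2\pi$. Under the symmetry assumption $\gamma_k$ is constant on the circle, which proves the second claim.
\end{proof}

\begin{remark}[Smooth Noise]
Suppose the $\xi_t$ are i.i.d., and that for $z\in[0,1]$ the laws of $z\xi_1$ and $\xi_1$ are within total variation distance $A(1-z)$, where $A\geq1$. For $z$ uniform on $[1-\delta/(An),1]$, the laws of $Z_n(z)$ and $Z_n(1)$ are within distance $\delta$. So \eqref{eq:main} holds at $z=1$ with probability at least $1-3\delta$, for $K=1+\log(An/\delta^2)$.
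\end{remark}

To handle $z=1$ with no assumption on the law, we let the threshold move from block to block.

\begin{proof}[Proof of Theorem~\ref{thm:every}]
The left side is always at most $3L$, so we may assume $\Delta+\Delta^4\leq c_0L$ for a small constant $c_0$. Since $\Delta^2\leq\Delta+\Delta^4$, this gives
\[
\ell\leq n,\qquad L\ell\leq c_0n,\qquad \Delta^4\leq c_0n.
\]
By \eqref{eq:bias} it suffices to compare $\log s_k(Z_n(1))$ with $n\log m_k$. Fix $k$ and divide all factors by $m_k\geq1/2$, so that $m_k=1$, $R=4L/n$ and $v=R^2$. Define $b$, $N$ and $q$ as in the proof of Theorem~\ref{thm:main}, which also settles the case $n\leq2b$. Otherwise $N/b\leq n/b^2\leq C\Delta^4/n\leq1$. Thus $q^N\leq4$, and Lemma~\ref{lem:short} applies with $\eps\leq1/64$ to any block whose factors are rescaled by $q^i$, $|i|\leq N$. Over all $k$ we use the lemma at most $CJe^{3\ell}$ times, with $C$ independent of $J$. So for large $J$ all uses succeed with probability at least $1-\delta$.

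Let $x_i$ be the image of $x_0$ after $i$ blocks. Let $P_i$ project onto the coordinates with $m_a\geq q^{-i}$, and let $Q_i=I-P_i$. Apply the lemma to block $i$ with $D=q^iM$ and $P=P_i$. For $x=x_{i-1}$ and $y=q^{ib_i}x_i$, projecting \eqref{eq:scat} by $P_{i-1}$ and by $Q_i$ gives
\begin{align*}
\|P_{i-1}x\|&\leq\tfrac14\|P_iy\|+\tfrac1{64}\big(\|P_iy\|+\|Q_ix\|\big),\\
\|Q_iy\|&\leq\|Q_ix\|+\tfrac1{64}\big(\|P_iy\|+\|Q_ix\|\big).
\end{align*}
Suppose $\|Q_{i-1}x\|\leq\|P_{i-1}x\|$. Since $\|Q_ix\|\leq\|Q_{i-1}x\|$, the first line gives $\|P_{i-1}x\|\leq\frac12\|P_iy\|$, and the second then gives $\|Q_iy\|\leq\|P_iy\|$. By induction, every $x_0$ in the range of $P_0$ satisfies
\[
\|x_N\|\geq\|x_0\|\prod_{i=1}^Nq^{-ib_i}\geq16^{-N^2}\|x_0\|.
\]
This range has dimension at least $k$, so $s_k(Z_n(1))\geq16^{-N^2}$.

For the upper bound we argue backwards in time. Now let $P_i$ project onto the coordinates with $m_a>q^{N-i}$. For block $i$ use $D=q^{-(N-i+1)}M$ and $P=P_{i-1}$, with $x=x_{i-1}$ and $y=q^{-(N-i+1)b_i}x_i$. Projecting \eqref{eq:scat} by $Q_i$ and by $P_{i-1}$ shows in the same way that $\|P_iy\|\leq\|Q_iy\|$ implies $\|Q_iy\|\leq\frac12\|Q_{i-1}x\|$ and $\|P_{i-1}x\|\leq\|Q_{i-1}x\|$. Hence $\|x_N\|\leq16^{N^2}\|x_0\|$ whenever $P_Nx_N=0$. These are at most $k-1$ linear conditions on $x_0$, so $s_k(Z_n(1))\leq16^{N^2}$. Finally, $N^2\leq C\Delta^4$.
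\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section we examine the two terms of \eqref{eq:main} and the exceptional set. The first term is needed for the usual reason. Let $M=I$ and let $\xi_t$ be diagonal with independent entries $\pm\sigma$. Then $\log s_1(Z_n(1))$ is the maximum of $d$ independent random walks, which is of order $\sigma\sqrt{n\log d}$ when $d$ is large and $\log d\leq n\leq\sigma^{-2}$.

\paragraph{The exceptional set.}
This example uses the ladder of small rotations from \cite{DS19,DDS22}. Let $M$ be diagonal with entries $m_i=(d-i)/(d-1)$. For $i<d$, let $M+E_i$ act on the plane of $e_i,e_{i+1}$ as $m_i$ times the rotation by $\pi/(2d)$, and agree with $M$ on the other coordinates. Then $\|E_i\|\leq4/d$.

The matrix $(M+E_i)^d$ sends each coordinate vector to a multiple of a coordinate vector, and sends $e_i$ to a multiple of $e_{i+1}$. Also $Me_d=0$. Moving the columns to the last coordinate one at a time and annihilating them, we find a finite word in $M$ and the $M+E_i$ whose product is zero. If the $\xi_t$ are i.i.d.\ and uniform on $\{0,\pm E_1,\ldots,\pm E_{d-1}\}$, this word almost surely occurs. So $\gamma_1(1)=-\infty$, although $m_1=1$ and $R=4/d$.

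\paragraph{The logarithm in the second term.}
The following theorem shows that Corollary~\ref{cor:lyap}, and hence the term $\Delta^2$ in \eqref{eq:main}, is optimal up to a constant. The mean in the example is normal, but it is neither Hermitian nor close to $I$.

\begin{theorem}\label{thm:lower}
Let $d$ be large and $d^{-1/4}\leq\sigma\leq1/\log d$. There are a normal $M\in\C^{d\times d}$, centered i.i.d.\ $\xi_t$ with $\|\xi_t\|\leq\sigma$, and an index $k$ with $m_k=1$, such that
\[
\int_{1/2}^1\gamma_k(z)\,dz\leq-c\,\sigma^2\log d.
\]
\end{theorem}

The idea is to run many $2\times2$ systems side by side. In each period some of them suffer a near cancellation, and a Fourier transform between periods lets one direction collect all of these losses.

\begin{proof}
Let $A=10^4$, $w=\lfloor d^{1/4}\rfloor$, $h=\lceil A/(\sigma^2\log w)\rceil$ and $T=h\lceil20\log w\rceil$. For large $d$,
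\[
\sigma^2h\leq1,\qquad A\leq\sigma h\leq w^2,\qquad T\leq C/\sigma^2,\qquad2wT\leq d.
\]
Fix $z\in[1/2,1]$. For a random matrix $Y$, let $\gamma_i(Y)$ be the exponents of a product of i.i.d.\ copies, and let $\Lambda_i(Y)=\gamma_1(Y)+\cdots+\gamma_i(Y)$.

\emph{Step 1: a scalar.} Let $y,y'$ be independent copies of $\frac\sigma3\sum_{t\leq h}u_t$, where the $u_t$ are independent and uniform on $[-1,1]$. Put $a=1+z^2yy'$ and $p=w^{-1/4}$. We claim that
\begin{equation}\label{eq:small}
1-e^{-p\eps}\leq\Pr[|a|\leq\eps]\leq2\eps\qquad\text{for all }\eps>0.
\end{equation}
The density $g$ of $y$ is even and log-concave. So it is nonincreasing on $[0,\infty)$, and $g(x)\leq1/(2|x|)$. Given $y'$, the event $|a|\leq\eps$ says that $y$ lies between $(1-\eps)x$ and $(1+\eps)x$, where $x=-1/(z^2y')$. For $\eps\leq1/2$ this has probability at most $\eps/(1-\eps)$, which proves the upper bound.

For the lower bound, change the density of each $u_t$ to $(1+\beta u)/2$, where $\beta=45/(\sigma h)\leq1$. Then $y$ has mean $5$ and variance at most $1/9$, so it lies in $[4,6]$ with probability at least $1/2$. The likelihood ratio has second moment $(1+\beta^2/3)^h\leq w^{675/A}$. By Cauchy--Schwarz, $\Pr[4\leq y\leq6]\geq\frac14w^{-675/A}$ under the original law. Hence $g\geq w^{-1/10}$ on $[-4,4]$.

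If $y'\in[2,3]$ and $\eps\leq1$, the interval for $y$ lies in $[-4,4]$ and has length at least $2\eps/3$. So $\Pr[|a|\leq\eps]\geq\frac23w^{-1/5}\eps\geq2p\eps$ for $\eps\leq1$, which implies the claim for $\eps\leq2$. For $\eps\geq2$, Hoeffding's inequality gives $\Pr[|a|>\eps]\leq2\Pr[y^2>\eps/2]\leq4e^{-9\eps/4}\leq e^{-p\eps}$.

\emph{Step 2: a slow direction.} Let $\mathbf y,\mathbf y'$ be $w\times w$ diagonal matrices of independent copies of $y$. Let $\mathbf a=I+z^2\mathbf y\mathbf y'$, and let $U$ be the unitary Fourier matrix. If $\|x\|_1=1$, then \eqref{eq:small} gives
\[
\Pr\big[\min_i|\mathbf a_{ii}/x_i|>\eps\big]\leq\prod_ie^{-p\eps|x_i|}=e^{-p\eps}.
\]
So $\E\log\|\mathbf a^{-1}x\|_\infty\geq\log p$ by Jensen's inequality. The entries of $U^*$ have modulus $w^{-1/2}$, so $\|Ux'\|_1\geq\sqrt w\|x'\|_\infty$ for all $x'$. Thus $\E\log\|U\mathbf a^{-1}x\|_1\geq\frac14\log w$, and iterating gives $\gamma_1(U\mathbf a^{-1})\geq\frac14\log w$. Since $U\mathbf a^{-1}$ is the inverse adjoint of $U\mathbf a$,
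\begin{equation}\label{eq:slow}
\Lambda_{w-1}(U\mathbf a)=w\,\E\log|a|-\gamma_w(U\mathbf a)\geq w\,\E\log|a|+\tfrac14\log w.
\end{equation}

\emph{Step 3: damped coordinates.} For $\rho=e^{-T/h+\mathrm i\phi}$, so that $|\rho|\leq w^{-20}$, let
\[
G=\begin{pmatrix}I&z\mathbf y'\\0&I\end{pmatrix}\begin{pmatrix}I&0\\z\mathbf y&I\end{pmatrix}=\begin{pmatrix}\mathbf a&z\mathbf y'\\z\mathbf y&I\end{pmatrix},\qquad Y_\rho=(U\oplus\rho I)\,G.
\]
With $\Sigma=I\oplus|\rho|^{1/2}I$, the matrix $\Sigma^{-1}Y_\rho\Sigma$ is a unitary matrix times $\Sigma G\Sigma$. The latter is within $\tau=3w^{-8}$ of $\mathbf a\oplus0$ in norm. Using $\log(1+x)\leq\sqrt x$ and the upper bound in \eqref{eq:small},
\[
\Lambda_w(Y_\rho)\leq w\,\E\log(|a|+\tau)\leq w\,\E\log|a|+Cw\sqrt\tau.
\]
On the other hand, for a finite product of copies of $Y_\rho$, the logarithm of the norm of its $(w-1)$st exterior power is subharmonic in $\rho$. Taking expectations and limits, the average of $\Lambda_{w-1}(Y_\rho)$ over $\phi$ is at least $\Lambda_{w-1}(Y_0)$. This is at least $\Lambda_{w-1}(U\mathbf a)$, because $Y_0$ is block triangular. By \eqref{eq:slow}, the average of $\gamma_w(Y_\rho)=\Lambda_w(Y_\rho)-\Lambda_{w-1}(Y_\rho)$ over $\phi$ is at most $-\frac15\log w$. This holds for each $z\in[1/2,1]$, so we can fix $\phi$ with
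\begin{equation}\label{eq:phase}
\int_{1/2}^1\gamma_w(Y_\rho)\,dz\leq-\tfrac1{10}\log w.
\end{equation}

\emph{Step 4: small i.i.d.\ steps.} Let $\kappa=e^{-1/h}$ and $M_0=I\oplus\kappa I$. Put $M_t=M_0$ for $1\leq t<T$, and $M_T=(U\oplus e^{\mathrm i\phi}I)M_0$. Let $\mathbf u_t$ be diagonal matrices with independent entries uniform on $[-1,1]$, and set
\[
\zeta_t=\frac{\sigma\kappa^{t-h}}3\begin{pmatrix}0&0\\\mathbf u_t&0\end{pmatrix}\quad(1\leq t\leq h),\qquad
\zeta_t=\frac{\sigma\kappa^{h+1-t}}3\begin{pmatrix}0&\mathbf u_t\\0&0\end{pmatrix}\quad(h<t\leq2h),
\]
with $\zeta_t=0$ for $t>2h$. Then $\|\zeta_t\|\leq\sigma$, and multiplying out gives
\[
(M_T+z\zeta_T)\cdots(M_1+z\zeta_1)=M_0^{-h}\,Y_\rho\,M_0^h,
\]
where $\mathbf y=\frac\sigma3\sum_{t\leq h}\mathbf u_t$ and $\mathbf y'=\frac\sigma3\sum_{h<t\leq2h}\mathbf u_t$.

To remove the dependence on $t$, we add a clock. With indices modulo $T$, define on $\C^T\otimes\C^{2w}$
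\[
M=\sum_{t=1}^Te_{t+1}e_t^*\otimes M_t,\qquad\xi=\sum_{t=1}^Te_{t+1}e_t^*\otimes\zeta_t.
\]
Then $\E\xi=0$, $\|\xi\|\leq\sigma$ and $M^*M=MM^*=I\otimes M_0^2$. So $M$ is normal, and $m_k=1$ for $k=wT$. A product of i.i.d.\ copies of $M+z\xi$ is a permutation matrix times a direct sum of $T$ products, each following the periodic schedule above from a different starting point. The factors and their inverses are bounded, so incomplete periods do not affect the exponents. The exponents are therefore the numbers $\gamma_i(Y_\rho)/T$, each repeated $T$ times. In particular $\gamma_k(z)=\gamma_w(Y_\rho)/T$. Padding with zeros up to dimension $d$ does not change this, and \eqref{eq:phase} with $T\leq C/\sigma^2$ completes the proof.
\end{proof}

\end{document}
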